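# Limits to spectral estimation from a given area on a sphere

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask how accurately the power spectrum $S_l$ of an isotropic Gaussian signal in known white noise can be estimated when a fraction $f$ of the sphere may be observed, and both the region and the estimator are free. There are three results.

(i) If leakage is confined to $|l'-l|\le L$ and the spectrum is constant on that band, we determine the least variance up to an absolute factor. In the white, or noise-dominated, case with $l\ge L$, its ratio to the whole-sphere variance is of order $(1+1/K)/[f(2L+1)]$, where $K=f(L+1)^2$ is the Shannon number.

(ii) For unbiased estimates in the white case, no pre-selected region has a high-degree variance ratio below $\kappa/f^2$, where $\kappa=16\pi^2/\Gamma(1/4)^4\approx0.9139$. Regions built from an explicit density approach this bound as $f\to0$.

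(iii) If the region is chosen in stages from the data, the least white-case ratio given by the inverse Fisher matrix is asymptotic to $\kappa/[2f^2\ln(1/f)]$, as $l\to\infty$ and then $f\to0$. A two-stage allocation of observing time achieves a logarithmic gain with an exactly unbiased estimator.

## 1 INTRODUCTION

Power spectra in geodesy, planetary science and cosmology usually have to be estimated from part of a sphere. The standard methods are the deconvolved periodogram (Hivon et al. 2002), maximum likelihood (e.g. Efstathiou 2004) and the multitaper method (Wieczorek & Simons 2005). Dahlen & Simons (2008), hereafter DS, compared them through the ratio $\sigma_l^2$ of their variance to that of a whole-sphere estimate. For polar caps of total area $4\pi f$ they found two approximate laws. A maximum likelihood estimate has $\sigma_l^2\approx f^{-2}$ when $f\approx1$. A multitaper estimate of bandwidth $L$ has $\sigma_l^2\approx f^{-0.88}/(2L+1)$ at high degree when the Shannon number exceeds about ten. In this paper we determine how far such laws can be improved by any estimator and any region of the same area.

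Marceca, Romero & Speckbacher (2026) recently found minimax rates in $l$ for a fixed region. They include the rate $1/l$ for rough spectra on regions that are rich in pairs of points at every distance. Their constants depend on the region, and that dependence is our subject. The choice of region has been studied by approximate mode counting (Knox 1995; Tegmark 1997), which recommends a signal-to-noise ratio of about one, and by comparing particular sparse patterns (Paykari & Jaffe 2013; Paykari et al. 2015). Adaptive surveys have been proposed for avoiding foregrounds (Kovetz & Kamionkowski 2016) and for targeting informative structures (Kostić et al. 2022). We know of no earlier matching upper and lower bounds over all regions, whether fixed or adaptive.

## 2 PRELIMINARIES

Points of the unit sphere are denoted by $x,y$, and their angular distance by $\theta_{xy}$. Areas and integrals are normalized so that the sphere has area one. We write $(u,v)=\int uv$ and use angle brackets for expected values. The symbol $\|\cdot\|$ is the $L^2$ norm of a function or the Hilbert–Schmidt norm of an operator. The letter $c$ denotes absolute positive constants.

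### 2.1 Zonal functions and Legendre polynomials

A function $h(\theta)$ is regarded both as an axisymmetric function, with $\int h=\frac12\int_0^\pi h\sin\theta\,d\theta$, and as the kernel $h(\theta_{xy})$ of an operator $H$. Write $P_j$ for $P_j(\cos\theta)$. The eigenvalue of $H$ at degree $j$ is $h_j=\int hP_j$, and $\|H\|=\|h\|$. The projector $\Pi_j$ onto degree $j$ has kernel $(2j+1)P_j$.

The function $k_l(\theta)=(l+\frac12)\sin\theta\,P_l^2$ satisfies

$$
k_l\le\frac2\pi,\qquad k_l=\frac{1+\sin(2l+1)\theta}{\pi}+O\!\left(\frac1{l\sin\theta}\right). \tag{1}
$$

The first relation is the sharpened Bernstein inequality (Lorch 1983). The second holds uniformly for $l\ge1$ and $0<\theta<\pi$ (Szegő 1975, Theorem 8.21.13; it follows from the first when $l\sin\theta\le1$). We also use the classical expansion

$$
P_p=\sum_{k=0}^pb_kb_{p-k}\cos(p-2k)\theta,\qquad b_k=4^{-k}\binom{2k}k\le\min\{1,(\pi k)^{-1/2}\}. \tag{2}
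$$

### 2.2 Pair functions and ring regions

The mean of $u(x)v(y)$ over pairs at distance $\theta$ is the continuous function

$$
W_{u,v}(\theta)=\sum_p(u,\Pi_pv)\,P_p(\cos\theta). \tag{3}
$$

We put $W_u=W_{u,u}$, and write $W_R$ when $u=1_R$ is the indicator of a region. Then $\int W_u=(\int u)^2$ and $W_u(0)=\int u^2$. For $0<\theta<\pi$ we have $P_p(\cos\theta)\to0$ as $p\to\infty$. Hence $W_{u,v}(\theta)$ is continuous along weakly convergent sequences of $u$ and $v$.

A *ring region* is a finite union of latitude bands. Such regions can imitate continuous axisymmetric densities. *If $u_1,\dots,u_m\ge0$ are continuous and axisymmetric with $\sum u_i\le1$, there are disjoint ring regions $R_1^J,\dots,R_m^J$, of areas at most $\int u_i$, such that as $J\to\infty$*

$$
1_{R_i^J}\to u_i\ \text{ weakly},\qquad W_{R_i^J}\ge W_{u_i}-o(1)\ \text{ uniformly in }\theta. \tag{4}
$$

To see this, cut the sphere into $J$ bands of equal area. Assign the bands independently, giving each to $R_i^J$ with probability equal to the mean of $u_i$ on it. These means converge uniformly to $u_i$, so $\langle W_{R_i^J}\rangle\ge W_{u_i}-o(1)$.

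Reassigning one band changes $W_{R_i^J}(\theta)$ or $(1_{R_i^J},P_p)$ by at most $2/J$. By the bounded-differences inequality (McDiarmid 1989), each of these deviates from its mean by more than $J^{-1/3}$ with probability at most $2\exp(-J^{1/3}/2)$. Also $W_{R_i^J}$ is $J$-Lipschitz, because the $\delta$-neighbourhood of a latitude circle has area at most $\delta$. A union bound over $p\le J$ and $J^2$ equally spaced angles gives (4). Trimming an area of at most $J^{-1/3}$ enforces the area constraints without affecting (4).

### 2.3 Signal, noise and exposure

The signal $s$ is zero-mean and Gaussian with covariance $S=\sum_jS_j\Pi_j$, where $S_j\ge0$ and $\sum(2j+1)S_j<\infty$. The noise $n$ is independent, Gaussian and white, with known level $N>0$. The data are

$$
d=\sqrt\rho\,s+n,\qquad 0\le\rho\le1,\qquad \int\rho\le f. \tag{5}
$$

We call $\rho$ the *exposure*. Observation of a region is the case $\rho=1_R$, since the data outside $R$ are then uninformative. Other exposures describe unequal observing times. With $D$ denoting multiplication by $\sqrt\rho$, the data covariance is $C=DSD+N$.

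We call $S=0$ the *white case*. It is the noise-dominated limit. For a region it also has the same Fisher matrix as the white signal in white noise used in the comparisons of DS, with $N$ the sum of the two levels.

## 3 STATEMENT OF THE PROBLEM

An estimator $\hat S$ is any measurable function of the data. It has *coupling* $Z$ if $\langle\hat S\rangle=\sum_jZ_jS_j$ for all spectra, where $Z$ is finitely supported and $\sum Z_j=1$. The $Z_j$ may have either sign. The estimator has *bandwidth* $L$ about degree $l$ if $Z_j=0$ for $|j-l|>L$, and it is *unbiased* if $L=0$.

Given $f,l,L$ and the true spectrum, we seek the infimum $V$ of $\operatorname{var}\hat S$ over all exposures (5) and all estimators of bandwidth $L$. In the white case, *variance ratio* means the variance divided by its whole-sphere value $2N^2/(2l+1)$. The exposure is fixed in advance until Section 7.

## 4 REDUCTION TO QUADRATIC ESTIMATORS

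Centred quadratic forms in $d$, defined by symmetric Hilbert–Schmidt operators $Q$, form a closed space of random variables with covariance $2\operatorname{tr}(QCQ'C)$. Raising $S_j$ by $t$ is a finite-rank change of $C$. Its likelihood ratio is $1+tU_j+o(t)$ in mean square, where $U_j$ is the centred form of $\frac12C^{-1}D\Pi_jDC^{-1}$.

An estimator with finite variance and coupling $Z$ therefore satisfies $\operatorname{cov}(\hat S,U_j)=Z_j$. Projecting it onto the quadratic forms gives an operator $Q$ with

$$
\operatorname{tr}(QD\Pi_jD)=Z_j\quad\text{for all }j, \tag{6}
$$

$$
\tfrac12\operatorname{var}\hat S\ge\operatorname{tr}(QCQC)=\|S^{1/2}DQDS^{1/2}\|^2+2N\|QDS^{1/2}\|^2+N^2\|Q\|^2. \tag{7}
$$

Put $z=\sum Z_jP_j$. Eq. (6) says that the mean of $\sqrt{\rho(x)\rho(y)}\,Q(x,y)$ over pairs at distance $\theta$ is $z(\theta)$. The Cauchy–Schwarz inequality at each distance gives

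$$
\|Q\|^2\ge\int z^2/W_\rho. \tag{8}
$$

Conversely, suppose $W_\rho>0$ on $[0,\pi]$. Let $H$ have kernel $z/W_\rho$, and take $Q=DHD$. The estimator $(d,Qd)-N\operatorname{tr}Q$, defined by finite-rank approximation, has coupling $Z$ and variance

$$
2\operatorname{tr}(HXHX),\qquad X=\rho S\rho+N\rho. \tag{9}
$$

This is the familiar division by the mask correlation (Szapudi et al. 2001; Chon et al. 2004). In the white case it attains (8), in agreement with Efstathiou (2004) and DS. The maximum likelihood variance ratio of DS is thus

$$
\sigma_l^2=\int_0^\pi\frac{k_l}{W_\rho}\,d\theta. \tag{10}
$$

If $\rho$ is also continuous and axisymmetric, *the variance (9) is approached by the ring regions (4), with exactly the same coupling*. Indeed, $z/W_{R^J}\to z/W_\rho$ boundedly on $(0,\pi)$, so $H_J\to H$ in Hilbert–Schmidt norm. The operators $X_J$ are bounded and converge weakly to $X$, because $S$ is compact. Approximating $H$ by finite-rank operators shows that the traces (9) converge.

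## 5 RESOLUTION VERSUS VARIANCE

Let $\Pi$ project onto the degrees $|j-l|\le L$, and let $\nu$ be its rank. Let $S_-$ and $S_+$ be the least and greatest values of $S_j$ on this band. For a level $t\ge0$, let $a$ be the point of $[f,1]$ nearest to $N/t$, with $a=1$ if $t=0$. Define

$$
\Psi(t)=\frac{2(at+N)^2}{af\nu},\qquad K(t)=\frac fa(L+1)^2.
$$

These are the mode-counting variance and the Shannon number for an exposure $a$ spread over an area $f/a$. The choice of $a$ is the rule of thumb of Tegmark (1997). Our first result is that, *for all $0<f\le1$, all $l,L\ge0$ and every spectrum,*

$$
\Psi(S_-)\max\Big\{1,\frac1{68K(S_-)}\Big\}\le V\le\Psi(S_+)\Big\{1+\frac c{K(S_+)^{1/4}}+\frac c{K(S_+)}\Big\}. \tag{11}
$$

*The upper bound holds even if only ring regions are allowed. If $fS_+\ge N$, its factor in braces may be replaced by one.*

When $S_-=S_+$, as is automatic for $L=0$, the two sides agree up to an absolute factor. Mode counting is then asymptotically exact as $K\to\infty$, and too optimistic by a factor of order $1/K$ as $K\to0$.

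### 5.1 Mode counting as a lower bound

Put $t=S_-$, $B=D\Pi D$ and $C_0=N+tB\le C$. By (6), $\operatorname{tr}(QB)=1$. Hence

$$
1\le\operatorname{tr}(QC_0QC_0)\operatorname{tr}(C_0^{-1}BC_0^{-1}B)\le\operatorname{tr}(QCQC)\sum_{i=1}^\nu\phi(\lambda_i),\qquad\phi(\lambda)=\frac{\lambda^2}{(N+t\lambda)^2}.
$$

Here the $\lambda_i\in[0,1]$ are the eigenvalues of $\Pi\rho\Pi$ on the band. Their sum is at most $f\nu$.

If $ft\le N$, then $a$ maximizes $\phi(\lambda)/\lambda$ on $(0,1]$, so $\sum\phi(\lambda_i)\le f\nu\phi(a)/a$. If $ft>N$, replace $\phi$ on $[0,N/t]$ by its tangent at $N/t$, which passes through the origin. The result is an increasing concave majorant that equals $\phi$ at $f=a$, and Jensen's inequality gives the same bound. In both cases (7) yields $V\ge\Psi(t)$.

### 5.2 Below unit Shannon number

By (8) and Cauchy–Schwarz, $\|Q\|^2\ge(\int|z|)^2/f^2$. We therefore need a reverse Hölder inequality for the band; for a single degree, compare Dai, Feng & Tikhonov (2016).

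The function $p(\theta)=z^2\sin\theta/(2\|z\|^2)$ is a probability density on $[0,\pi]$. Cauchy–Schwarz and (1) give

$$
p\le\sum_{|j-l|\le L}k_j\le\frac1{2\theta_0},\qquad\theta_0=\frac\pi{4(2L+1)}.
$$

Among such densities, the mean of $\sqrt{\sin\theta}$ is least when all the mass lies within $\theta_0$ of the endpoints. Thus

$$
\frac{\int|z|}{\|z\|}=\int_0^\pi\sqrt{\tfrac12p\sin\theta}\,d\theta\ge\sqrt{\theta_0}\int_0^\pi p\sqrt{\sin\theta}\,d\theta\ge\tfrac23\sqrt{\theta_0\sin\theta_0}.
$$

The square of the right side exceeds $1/[17(L+1)^2]$, because $\sin\theta_0\ge\sin(\pi/4)/(2L+1)$. Also $\|z\|^2=\sum Z_j^2/(2j+1)\ge1/\nu$. It follows that

$$
V\ge\frac{2N^2}{17f^2(L+1)^2\nu}. \tag{12}
$$

If $a>f$, then $at\le N$ and $\Psi(t)\le8N^2/(af\nu)$, so (12) gives $V\ge\Psi/(68K)$. If $a=f$, then $K\ge1$ and Section 5.1 suffices. This proves the lower bound in (11).

### 5.3 Building the taper into the region

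We now use a bandlimited taper as the exposure itself. Put $t=S_+$, $\gamma=f/a$ and $K=K(t)$. Choose $0<\eta\le\frac12$, and let $L_0=\lfloor\eta L\rfloor$ and $q=\lfloor L_0/2\rfloor+1$.

Following Newman & Shapiro (1964), take the probability kernel

$$
\mathcal J\propto\left[\frac{P_q(\cos\theta)}{\cos\theta-\cos\vartheta}\right]^2,
$$

where $\vartheta\le2\pi/(2q+1)$ is the first zero of $P_q(\cos\theta)$ (Szegő 1975, Theorem 6.21.2). Its degree is at most $L_0$. Orthogonality gives $\int\mathcal J\cos\theta=\cos\vartheta$, and hence

$$
\int\mathcal J\sin(\theta/2)\le\sin(\vartheta/2)\le\delta,\qquad\delta=\frac\pi{\eta(L+1)}.
$$

Let $w$ be the convolution of $\mathcal J$ with the indicator of a polar cap of area $\gamma$. Then $0\le w\le1$ and $\int w=\gamma$. As a non-zero polynomial, $w$ is positive almost everywhere, so $W_w>0$.

The function $w/\gamma$ is the density of a uniform point of the cap after an independent displacement drawn from $\mathcal J$. The half-chord distance to the pole changes by at most $\sin(\theta/2)$ under a displacement $\theta$. A cap of half-chord radius $r\le1$ has area $r^2$. Therefore the integral of $w$ over the original cap is at least $\gamma-2\delta\sqrt\gamma$. By Markov's inequality, its integral over the cap of radius $\sqrt\gamma+2\delta$ is at least $\gamma/2$. Cauchy–Schwarz on these two caps gives

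$$
\frac1\gamma\int w^2\ge\max\Big\{1-4\epsilon,\ \frac1{4(1+2\epsilon)^2}\Big\},\qquad\epsilon=\frac\delta{\sqrt\gamma}=\frac\pi{\eta\sqrt K}. \tag{13}
$$

Take $\rho=aw$. Let $\Pi'$, of rank $\nu'$, project onto $|j-l|\le L-L_0$, and use $H=\Pi'/(\nu'\int\rho^2)$ in (9). Then $z=hW_\rho$ equals one at $\theta=0$ and contains only degrees $|j-l|\le L$. Multiplication by $\rho$ maps the range of $\Pi'$ into that of $\Pi$, so

$$
0\le\Pi'X\Pi'\le(at+N)\Pi'\rho\Pi'.
$$

Since $\|\Pi'\rho\Pi'\|^2\le\nu'\int\rho^2$, the variance is at most

$$
\Psi(t)\,\frac\nu{\nu'}\,\frac\gamma{\int w^2}. \tag{14}
$$

The rank $\nu$ equals $(2l+1)(2L+1)$ for $L\le l$ and $(l+L+1)^2$ for $L\ge l$. Hence $\nu/(2L+1)^2$ decreases with $L$, and $\nu'/\nu\ge(1-\eta)^2$. In (13)–(14), take $\eta=K^{-1/4}$ when $K$ exceeds a large absolute constant, and $\eta=\frac12$ otherwise. This gives the upper bound in (11). If $a=f$, the choice $w=1$, $L_0=0$ gives $\Psi(t)$ itself. Section 4 converts these exposures into ring regions.

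## 6 UNBIASED ESTIMATION

For $L=0$ we can identify a sharp constant. Let

$$
I=\int_0^\pi\sqrt{\sin\theta}\,d\theta,\qquad\kappa=\frac{I^2}{2\pi}=\frac{16\pi^2}{\Gamma(1/4)^4}=0.91389\ldots
$$

*For every exposure, every spectrum and every $l\ge1$, an unbiased estimator of $S_l$ satisfies*

$$
\operatorname{var}\hat S\ge\frac2{2l+1}\left[S_l^2+\frac{2S_lN}f+\kappa\Big(1-\frac c{f\sqrt l}\Big)\frac{N^2}{f^2}\right]. \tag{15}
$$

*Conversely, for each $\varepsilon>0$ there are $f_0>0$ and $l_0$ such that, for every $f\le f_0$, one ring region of area at most $f$ has the white-case ratios*

$$
\sigma_l^2\le(\kappa+\varepsilon)/f^2\qquad\text{for all }l\ge l_0. \tag{16}
$$

By (9), uniform exposure gives the variance $2(S_l+N/f)^2/(2l+1)$. So, as $f\sqrt l\to\infty$, no fixed design improves on uniform exposure by more than $1-\kappa$, about 8.6 per cent, whatever the spectrum.

### 6.1 Lower bound

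Use the test function $g=[\pi(l+\frac12)\sin\theta]^{1/2}P_l$, for which $g^2=\pi k_l\le2$. It has two further properties:

$$
(2l+1)\Big(\int gP_l\Big)^2=\kappa+O(1/l),\qquad\int g^2W_\rho\le f^2+\frac{cf}{\sqrt l}. \tag{17}
$$

The first follows from (1), because its left side is $\frac\pi2(\int_0^\pi k_l\sqrt{\sin\theta}\,d\theta)^2$. For the second, (1) gives, uniformly in $p$,

$$
\int(g^2-1)P_p=\frac14\int_0^\pi[\cos2l\theta-\cos(2l+2)\theta]\,P_p\,d\theta+O(1/l).
$$

By (2), $\int_0^\pi\cos(r\theta)P_p\,d\theta$ is either zero or of the form $\pi b_kb_{k+r}\le\sqrt{\pi/r}$. The right side above is therefore $O(l^{-1/2})$. By (3), $W_\rho$ is a combination of the $P_p$ with non-negative coefficients of sum $\int\rho^2\le f$. Together with $\int W_\rho\le f^2$, this proves (17).

Eq. (8) gives $\|Q\|^2\ge(\int gP_l)^2/\int g^2W_\rho$, which supplies the last term of (15). The identity $\operatorname{tr}(QD\Pi_lD)=1$ and Cauchy–Schwarz give

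$$
\|\Pi_lDQD\Pi_l\|^2\ge\frac1{2l+1},\qquad\|QD\Pi_l\|^2\ge\frac1{\|D\Pi_l\|^2}\ge\frac1{f(2l+1)}.
$$

These supply the first two terms through (7).

### 6.2 The optimal density

By (1), the ratio (10) tends to $\pi^{-1}\int_0^\pi d\theta/W_\rho$ when $W_\rho>0$. Subject only to $\int W_\rho=f^2$, Cauchy–Schwarz shows that this limit has minimum $\kappa/f^2$, attained at $f^2W_*$, where

$$
W_*(\theta)=\frac2{I\sqrt{\sin\theta}}.
$$

It remains to show that $W_*$ can be approached by pair functions of *non-negative* densities. Convolution roots without a sign constraint are treated by Ziegel (2014).

Put $w_p=\int W_*P_p$, which vanishes for odd $p$. The Legendre recurrences give

$$
\frac d{d\mu}\big[(1-\mu^2)^{3/4}P_p(\mu)\big]=\frac{p(p-\frac12)P_{p-1}(\mu)-(p+1)(p+\frac32)P_{p+1}(\mu)}{(2p+1)(1-\mu^2)^{1/4}}.
$$

Integrating over $[-1,1]$ and using $w_0=1$, we find

$$
w_{2k}=\prod_{i=0}^{k-1}\frac{(i+\frac12)(i+\frac14)}{(i+1)(i+\frac54)}=\frac{b_k}{4k+1}.
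$$

Frullani's integral, applied to each factor, yields

$$
\tfrac12\ln w_{2k}=-\int_0^\infty(1-e^{-kt})\,\frac{e^{-t/2}-e^{-t}+e^{-t/4}-e^{-5t/4}}{2t(1-e^{-t})}\,dt.
$$

The fraction is positive, is $O(1/t)$ at zero, and decays exponentially. By the Lévy–Khintchine formula there is a random variable $\Delta\ge0$ with $\sqrt{w_{2k}}=\langle e^{-k\Delta}\rangle$. For $0<r<1$ define

$$
u_r=\sum_{k\ge0}\sqrt{(4k+1)b_k}\;r^{2k}P_{2k}=\Big\langle\sum_{k\ge0}(4k+1)\big(re^{-\Delta/2}\big)^{2k}P_{2k}\Big\rangle. \tag{18}
$$

The inner sum is the even part of a Poisson kernel. Thus $u_r$ is continuous and strictly positive, with mean one.

By (3), $W_{u_r}=\sum b_kr^{4k}P_{2k}$, which is the Poisson integral of $W_*$ at radius $r^2$. It is at least $\min W_*=2/I$, and it tends to $W_*$ on $(0,\pi)$ as $r\to1$. Dominated convergence gives

$$
\kappa_r=\frac1\pi\int_0^\pi\frac{d\theta}{W_{u_r}}\longrightarrow\kappa. \tag{19}
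$$

Choose $r$, and then $l_0$, so that $\int_0^\pi k_l/W_{u_r}\,d\theta\le\kappa+\varepsilon/2$ for $l\ge l_0$. For $f\le f_0=1/\max u_r$, apply (4) to $fu_r$. Then $\int_0^\pi|f^2/W_{R^J}-1/W_{u_r}|\,d\theta\to0$. Since $k_l\le2/\pi$, a single large $J$ gives (16) for all $l\ge l_0$.

### 6.3 Biased estimators

The factor $f^{-2}$ persists when bias is allowed. *For any fixed exposure and any estimator, some spectrum with all $S_j\le N$ has*

$$
\big\langle(\hat S-S_l)^2\big\rangle\ge\frac{t^2}{50},\qquad t=N\min\Big\{1,\frac1{f\sqrt{2l+1}}\Big\}. \tag{20}
$$

Take $h=(2l+1)\sin^2\theta\,P_l$. By the three-term recurrence, only $h_l$ and $h_{l\pm2}$ can be non-zero, with $h_l\ge2/5$ and all $|h_j|\le1$. By (1), $\|DHD\|^2=\int h^2W_\rho\le4(2l+1)f^2/\pi$.

Let the two spectra be the positive and negative parts of $th_j$. The two Kullback–Leibler divergences between their data distributions sum to at most $t^2\|DHD\|^2/(2N^2)\le2/\pi$. By Pinsker's inequality their total variation distance is below $2/5$. Le Cam's two-point argument bounds the larger mean squared error below by $\frac14(th_l)^2(1-\frac25)$, which proves (20).

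## 7 REGIONS CHOSEN FROM THE DATA

An *adaptive survey* has finitely many stages $d_i=\sqrt{\rho_i}\,s+n_i$, with independent noises of level $N$. Each $\rho_i\ge0$ may depend on earlier data and on auxiliary random numbers. The total $\rho=\sum\rho_i$ must always satisfy the constraints in (5). Throughout this section we work in the white case and set $N=1$.

### 7.1 The Fisher matrix

Put $Y_i=\sqrt{\rho_i}\,d_i$, $Y_{<i}=\sum_{k<i}Y_k$ and $Y=\sum Y_i$. Given the past, $Y_i$ is Gaussian noise with covariance $\rho_i$. The likelihood ratio of a given signal against zero is $\exp[(s,Y)-\frac12(s,\rho s)]$.

Averaging over signals of covariance $t\Pi_j$ gives $1+tU_j+o(t)$, where $U_j=\frac12[\|\Pi_jY\|^2-\operatorname{tr}(\Pi_j\rho)]$. The expansion holds in mean square, because $\rho\le1$ makes $\Pi_jY$ sub-Gaussian. For a polynomial $h$, the score $U_h=\sum h_jU_j$ is a sum of martingale differences:

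$$
U_h=\sum_i\Big\{(HY_{<i},Y_i)+\tfrac12\big[(Y_i,HY_i)-\operatorname{tr}(H\rho_i)\big]\Big\},
$$

$$
\langle U_h^2\rangle=\sum_i\Big\langle\int\rho_i\,(HY_{<i})^2+\tfrac12\int h^2W_{\rho_i}\Big\rangle. \tag{21}
$$

Doob's maximal inequality and $\rho\le1$ bound (21) by $\frac92\|h\|^2$, so both formulas extend by continuity to all square-integrable $h$. The variance ratio given by the inverse Fisher matrix is

$$
\sigma_l^2=\frac{2l+1}2\,\sup_h\frac{h_l^2}{\langle U_h^2\rangle}. \tag{22}
$$

For a fixed exposure this is (10). In general it is a lower bound on the variance ratio of every unbiased estimator, since such an estimator has $\operatorname{cov}(\hat S,U_h)=h_l$.

Our third result has two halves. *For $f\le1/3$ and $l\ge1$, every adaptive survey satisfies*

$$
\sigma_l^2\ge\frac\kappa{2f^2\ln(1/f)}\left[1-\frac c{\sqrt{\ln(1/f)}}-\frac c{f\sqrt l}\right]. \tag{23}
$$

*For each $\varepsilon>0$ and all sufficiently small $f$, there are adaptive surveys, depending on $l$ and observing disjoint regions, with*

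$$
\limsup_{l\to\infty}\sigma_l^2\le\frac{\kappa+\varepsilon}{2f^2\ln(1/f)}. \tag{24}
$$

The gain comes from observing where $(HY_{<i})^2$ happens to be large. Selection of extreme values has the same effect in selective genotyping (Lander & Botstein 1989) and in distributed estimation of a correlation (Hadar & Shayevitz 2019).

### 7.2 Lower bound

Take $h=g$ from Section 6.1, and put $\Lambda=\ln(1/f)$. For fixed $x$, the martingale $M_i=GY_{<i}(x)$ has conditionally Gaussian increments. Their accumulated variance is

$$
q_i(x)=\sum_{k<i}\int g^2(\theta_{xy})\rho_k(y)\,dy\le2f.
$$

We use the method of mixtures (Robbins & Siegmund 1970). Averaging $\exp(\lambda M_i-\lambda^2q_i/2)$ over a centred normal $\lambda$ of variance $\Lambda/f$ shows that

$$
(1+\Lambda q_i/f)^{-1/2}\exp\frac{M_i^2}{2(q_i+f/\Lambda)}
$$

is a positive martingale of mean one. By the maximal inequality, $\Xi=\max_iM_i^2/(q_i+f/\Lambda)$ exceeds $t$ with probability at most $\sqrt{1+2\Lambda}\,e^{-t/2}$. Hence $\langle(\Xi-2\Lambda)_+\rangle\le2f\sqrt{1+2\Lambda}$. Moreover,

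$$
M_i^2\le2\Lambda q_i+2f+3f(\Xi-2\Lambda)_+,\qquad\sum_i\int\rho_iq_i\le\tfrac12\int g^2W_\rho.
$$

Insert these in (21). The bound (17) holds for every realization of $\rho$, so

$$
\langle U_g^2\rangle\le\big(\Lambda+\tfrac12\big)\Big(f^2+\frac{cf}{\sqrt l}\Big)+2f^2+6f^2\sqrt{1+2\Lambda}.
$$

With (22) and the first relation in (17), this proves (23).

### 7.3 Construction of the survey

Fix $u=u_r$ from (18), a number of stages $m\ge2$, and $f<1/\max u$. Limits below are taken as $l\to\infty$ with these quantities fixed. Put $\alpha=f\max u$. For a standard normal variable $\xi$, define $\tau$ and $\beta$ by

$$
\Pr(|\xi|>\tau)=\alpha,\qquad\beta=\langle\xi^2\,1_{|\xi|>\tau}\rangle. \tag{25}
$$

The normal tail asymptotics give $\beta/\alpha\sim2\ln(1/\alpha)$ as $\alpha\to0$.

Let $\bar\rho=fu/(m+1)$. Use (4), with $J=l$, to choose disjoint ring regions $\Omega_1,\dots,\Omega_m$. The indicator of $\Omega_1$ is to tend weakly to $\bar\rho$, and each of the others to $\bar\rho/\alpha$.

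Let $E$ be the operator with kernel $\psi=\sqrt{2l+1}\,P_l/W_u$. Since $\frac12\psi^2\sin\theta=k_l/W_u^2$ is bounded, so is $\|E\|$. We need two more facts about $\psi$.

First, the operator norm of $E$ tends to zero. Its eigenvalue at degree $j$ is at most $\|E\|/\sqrt{2j+1}$ in modulus, and for fixed $j$ it tends to zero by Bessel's inequality.

Second, the operator with kernel $\psi^2$ converges in operator norm to the compact operator $\mathcal G$ with kernel $2/(\pi W_u^2\sin\theta)$. Its eigenvalues $\int_0^\pi k_lP_p/W_u^2\,d\theta$ converge for each $p$ by (1). They are also bounded by a multiple of $\int_0^\pi|P_p|\,d\theta$, which tends to zero with increasing $p$.

The function $v=\mathcal G\bar\rho$ lies between positive constants, and

$$
\int v\bar\rho=\kappa_rf^2/(m+1)^2. \tag{26}
$$

Start by observing $R_1=R_1'=\Omega_1$. After observing $R_k$, draw an independent standard normal number $\zeta_k$ and set

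$$
v_k(x)=\int_{R_k}\psi^2(\theta_{xy})\,dy,\qquad\xi_k=\frac{EY_k+\sqrt{(v-v_k)_+}\;\zeta_k}{\sqrt{\max(v,v_k)}}.
$$

For each $x$, the variable $\xi_k(x)$ is exactly standard normal and independent of all earlier stages. For the rest of this section put $M_i=\sum_{k<i}\xi_k$. At stage $i\ge2$ let

$$
R_i'=\{x\in\Omega_i:\ |M_i(x)|>\tau\sqrt{i-1}\}.
$$

Observe $R_i=R_i'$ if its area is at most $f/m$, and nothing otherwise. The total area never exceeds $f$.

The survey has two properties for every $k\le m$.

(a) The indicator of $R_k'$ tends weakly to $\bar\rho$ in probability. Consequently $\Pr(R_k\ne R_k')\to0$, and $\|v_k-v\|\to0$ in probability by the second fact above.

(b) The law of $(\xi_j(x),\xi_j(y))_{j\le k}$ approaches that of $2k$ independent standard normals, in total variation averaged over $x$ and $y$.

We prove these by induction, (a) being clear for $k=1$. Assume (a) up to $k$. Given the past, $\xi_j(x)$ and $\xi_j(y)$ are jointly normal. Their correlation is bounded in modulus by a constant times

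$$
|(E1_{R_j}E)(x,y)|+\sqrt{|v-v_j|(x)\,|v-v_j|(y)}.
$$

For $j\le k$ this tends to zero in measure, jointly in $x,y$ and the outcome, because $\|E1_{R_j}E\|\le\|E\|_{\rm op}\|E\|\to0$. Coupling the pairs successively to independent normal pairs proves (b) for $k$. For a bounded function $\varphi$, the integral $\int_{R_{k+1}'}\varphi$ has mean $\alpha\int_{\Omega_{k+1}}\varphi\to\int\varphi\bar\rho$, and its variance tends to zero by (b). This is (a) for $k+1$.

### 7.4 Information in the survey

We bound (22) by correlating every score with one statistic,

$$
T=\sum_{i\ge2}(\sqrt v\,M_i,Y_i).
$$

By (25) and (26),

$$
\langle T^2\rangle\le\sum_{i\ge2}(i-1)\beta\int_{\Omega_i}v\longrightarrow\Upsilon\kappa_r,\qquad\Upsilon=\binom m2\frac{\beta f^2}{\alpha(m+1)^2}. \tag{27}
$$

Orthogonality of martingale differences gives $\langle TU_h\rangle=\sum_{k<i}\langle\int_{R_i}\sqrt v\,M_i\,HY_k\rangle$. Replacing $R_i$ by $R_i'$ changes this by $o(1)\|h\|$, uniformly in $h$. This follows from (a) and Hölder's inequality, since $M_i(x)$ is normal and $\langle\int(HY_k)^2\rangle\le\|h\|^2$. Then $1_{R_i'}M_i=1_{\Omega_i}\phi_i(M_i)$, where $\phi_i(t)=t\,1_{|t|>\tau\sqrt{i-1}}$.

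Fix $x$ and $k<i$, and condition on the stages before $k$. Then $\xi_k(x)$ and $HY_k(x)$ are jointly normal, with covariance

$$
[\max(v,v_k)(x)]^{-1/2}\int_{R_k}(\psi h)(\theta_{xy})\,dy.
$$

The later variables $\xi_j(x)$ are independent of both. The conditional mean of $\phi_i(M_i)HY_k$ is therefore this covariance times $\chi_{ik}(M_k)$, where

$$
\chi_{ik}(t)=\langle\xi_k\,\phi_i(t+\xi_k+\dots+\xi_{i-1})\rangle.
$$

The function $\chi_{ik}$ is bounded, because $\phi_i(t)-t$ is bounded. By symmetry among the summands of $M_i$,

$$
\langle\chi_{ik}(M_k)\rangle=\frac{\langle M_i\phi_i(M_i)\rangle}{i-1}=\beta.
$$

We have thus shown that $\langle TU_h\rangle=\int\psi h\bar{\mathcal A}+o(1)\|h\|$, where $\bar{\mathcal A}(\theta)$ is the mean, over pairs at distance $\theta$, of the bounded function

$$
\mathcal A(x,y)=\sum_{k<i}1_{\Omega_i}(x)\left\langle\chi_{ik}(M_k(x))\,1_{R_k}(y)\sqrt{\frac{v(x)}{\max(v,v_k)(x)}}\right\rangle.
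$$

By (a), we may replace the square root by one and $R_k$ by $R_k'$. By (b), or trivially if $k=1$, the expectation may then be replaced by $\beta\Pr(y\in R_k')$. The errors tend to zero in mean over $x,y$.

Now $1_{\Omega_i}\to\bar\rho/\alpha$ and $\Pr(y\in R_k')\to\bar\rho$ weakly. The continuity of (3) shows that $\bar{\mathcal A}\to\Upsilon W_u$ boundedly and in measure. Since $\psi^2\sin\theta$ is bounded, $\|\psi(\bar{\mathcal A}-\Upsilon W_u)\|\to0$. Consequently, uniformly in $h$,

$$
\langle TU_h\rangle=\Upsilon\sqrt{2l+1}\,h_l+o(1)\|h\|. \tag{28}
$$

The first stage alone gives $\langle U_h^2\rangle\ge\frac12\int h^2W_{\Omega_1}$. By (4), this is at least a fixed positive multiple of $\|h\|^2$ for large $l$. The error in (28) is therefore $o(1)\langle U_h^2\rangle^{1/2}$. Cauchy–Schwarz, (27) and (22) now give

$$
\limsup_{l\to\infty}\sigma_l^2\le\frac{\kappa_r}{2\Upsilon}=\frac{(m+1)^2}{m(m-1)}\,\frac{\alpha\kappa_r}{\beta f^2}.
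$$

Choose $r$ near one and $m$ large. Then $\beta/\alpha\sim2\ln(1/f)$ as $f\to0$, which proves (24).

## 8 FOLLOWING UP THE PEAKS: AN EXAMPLE

Eq. (24) concerns the Fisher matrix. A simpler survey achieves a logarithmic gain with an estimator that is exactly unbiased for every spectrum. Let $l\ge1$ and $f<1$.

First use the uniform exposure $f/2$, and form $\tilde s=\Pi_ld_1/\sqrt{f/2}$. Its $2l+1$ real coefficients are independent normals of variance $S_l+2N/f$. Let $R$ be the set of area $\alpha=f/(2-f)$ on which $|\tilde s|$ is largest. Give it the further exposure $1-f/2$, so that $\int\rho=f$. Define

$$
\beta_l=\frac{\int_R\tilde s^2}{\|\tilde s\|^2}\ge\alpha,\qquad\hat S=\frac{(1_R\tilde s,d_2)}{(2l+1)\beta_l\sqrt{1-f/2}}.
$$

Given $\tilde s$, the signal has mean $S_l\tilde s/(S_l+2N/f)$ and covariance at most $S$. The conditional mean of $\hat S$ is therefore $S_l/(2l+1)$ times a chi-squared variable with $2l+1$ degrees of freedom. Hence $\langle\hat S\rangle=S_l$. Adding the mean conditional variance, and using the independence of $\beta_l$ and $\|\tilde s\|$, we obtain

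$$
\operatorname{var}\hat S\le\frac1{2l+1}\left[2S_l^2+\Big(S_l+\frac{2N}f\Big)\Big(\max_jS_j+\frac N{1-f/2}\Big)\langle\beta_l^{-1}\rangle\right], \tag{29}
$$

with equality in the white case.

The standardized values $\xi(x)$ of $\tilde s$ have correlation $P_l(\cos\theta_{xy})$, which tends to zero almost everywhere. So $\int F(\xi(x))\,dx\to\langle F(\xi)\rangle$ in mean square whenever $F(\xi)$ has finite variance. With $\tau,\beta$ defined by (25), the nested sets $R$ and $\{|\xi|>\tau\}$ therefore differ by a vanishing area, and $\beta_l\to\beta$ in probability. Since $\beta_l\ge\alpha$, also $\langle\beta_l^{-1}\rangle\to1/\beta$. The white-case variance ratio thus tends to

$$
\frac{2\alpha}{\beta f^2},\qquad\text{which is asymptotic to }\frac1{f^2\ln(1/f)}\text{ as }f\to0. \tag{30}
$$

For $f=0.5$, $0.1$ and $0.01$, the factor $2\alpha/\beta$ is about $0.82$, $0.36$ and $0.21$. No pre-selected region can go below $\kappa\approx0.91$ in the same limit.

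For spectra bounded by $N$, small $f$ and then large $l$, eq. (29) is at most $cN^2/[lf^2\ln(1/f)]$. Comparison with (20) shows that this survey also beats every fixed exposure in worst-case mean squared error, even when the competing estimator may be biased.

## 9 OVERVIEW AND CONCLUSION

In the white case, the least variance ratios obtainable from a fraction $f$ of the sphere are as follows.

| Design and criterion | Least ratio | Sense |
|---|---|---|
| Fixed, bandwidth $L\le l$ | $\dfrac{1+1/K}{f(2L+1)}$ | up to an absolute factor; asymptotically exact as $K\to\infty$ |
| Fixed, unbiased | $\dfrac{\kappa}{f^2}$ | asymptotically exact as $l\to\infty$, then $f\to0$ |
| Adaptive, inverse Fisher matrix | $\dfrac{\kappa}{2f^2\ln(1/f)}$ | asymptotically exact as $l\to\infty$, then $f\to0$ |

By (11), an estimator of bandwidth $L\le l$ that uses only data inside the region has ratio at least $1/[f(2L+1)]$. The empirical law $f^{-0.88}/(2L+1)$ is therefore unattainable from such data when $f<1$; the bandlimited tapers of DS also draw on data outside the region. Their law $f^{-2}$, proposed for nearly complete coverage, is within 8.6 per cent of the high-degree optimum at every area, provided the region is selected in advance. Without that proviso it can be improved by a factor of order $\ln(1/f)$ for small $f$, and by no larger order.

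Our ring regions may be very finely divided, and we have not considered a cost on their perimeter. The sharpness of $\kappa$ and the adaptive lower bound are established only in the white case. The exactly unbiased estimator of Section 8 is asymptotically a factor $2/\kappa$ above the adaptive bound, and we have not shown that an exactly unbiased estimator attains that bound.
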